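# The Hölder Threshold of Non-Parametric Asymptotic Formation Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how regular a controller can be if it must drive agents with unknown, time-varying, nonlinear dynamics asymptotically to a formation while all closed-loop signals stay bounded. We consider finite-dimensional, time-invariant controllers with a locally $\alpha$-Hölder vector field and a locally $\beta$-Hölder output map. The unknown terms, the leader's acceleration and a pre-trained neural network have $r-1$ locally Lipschitz derivatives, uniformly in time. The threshold is the line $\alpha+\beta/r=1$. Below it, we construct distributed controllers that achieve the formation exponentially, for second-order agents with positive definite input matrices, a connected undirected graph and a bounded leader. The feedback uses only relative positions, contains no barrier, and asks for no accuracy of the network. The guarantee is semi-global, and it assumes a prescribed initial controller state and exact measurements. Above the line, one arbitrarily small disturbance defeats every controller, even a centralized one. For Lipschitz data and a common exponent, the threshold is $1/2$. The line itself is left open.

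## I. Introduction

Vehicles that move in formation are subject to forces that nobody has modeled, and they follow a leader whose plans they do not know. Feedback can make the resulting errors small. Making them vanish is harder, because each agent's input must then converge to an unknown function of time.

Verginis, Xu and Topcu [1] proposed to combine a neural network, trained offline, with a simple adaptive feedback. Their controller is finite-dimensional, time-invariant and locally Lipschitz. It uses neither barriers nor a parametrization of the dynamics, and it locally achieves asymptotic formation with bounded signals. The proof rests on a growth condition on the network. As we note in Section II, that condition forces the network to output exactly the unknown ideal input along the desired motion.

This raises the question of how much of the result survives with an arbitrary network. The standard ways of rejecting an arbitrary signal exactly use a discontinuity or a gain that tends to infinity. Between such controllers and Lipschitz ones lies the scale of Hölder controllers, which includes the usual fractional-power designs. We locate the point on this scale at which asymptotic formation stops being possible.

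### A. Contributions

Let the data have $r-1$ locally Lipschitz derivatives in the state and in time. Let $\alpha$ and $\beta$ be the Hölder exponents of the controller's vector field and output map.

1. If $\alpha+\beta/r<1$, asymptotic formation with bounded signals is achievable semi-globally, with no growth or accuracy condition on the network (Theorem 1). We assume positive definite input matrices, a connected undirected graph, a bounded leader and a prescribed initial controller state. The unknown signals need not come from an exosystem.
2. If $\alpha+\beta/r>1$, it is not achievable, whatever the dimension, gains and initial state of the controller (Theorem 2).

The main step is a Hölder differential equation of fixed dimension that generates every signal of a smoothness class, and whose solutions can be selected causally and continuously with finite-dimensional memory. Theorem 1 is an existence result. We do not claim Lyapunov stability, or robustness to noise or rounding.

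### B. Related Work

**Robust and adaptive control:** Sliding-mode control [2] puts a discontinuity in the output map. Higher-order sliding modes [3] and robust integral control [4] can move it into the vector field. Informally, for $r=1$ these are the ends $(\alpha,\beta)=(1,0)$ and $(0,1)$ of our critical line. Funnel designs [5] give prescribed accuracy, and they converge asymptotically when the funnel shrinks to a point [6], in which case the error gain is unbounded. Barrier integral control [7] is smooth and asymptotic, but it requires the dynamics along the reference to approach constants in a square-integrable way.

**Internal models:** An exact regulator must be able to generate the ideal input [8]. Continuous regulators exist for a given nonlinear plant and exosystem [9]. The closest negative result is that of Bin, Astolfi and Marconi [10], who show that smooth finite-dimensional regulators cannot in general remain exact under unstructured perturbations. Infinite-dimensional regulators can be exact when a period is known [11]. We know of no earlier result that gives a Hölder threshold for this problem.

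**Universal equations and tools:** Rubel [12] and Bournez and Pouly [13] found differential equations whose solutions approximate any function. There the whole target is known in advance, and no bound on the state is required. We borrow random projections from Hunt and Kaloshin [14], the simulation of a recursion by two registers from Branicky [15], and an entropy count from Kolmogorov and Tikhomirov [16]. Our use of a fast triangle wave is in the spirit of Nash–Kuiper corrugations.

Section II states the problem and Section III the results. Section IV gives two examples, and Section V concludes. The proofs are in the Appendix.

## II. Problem Formulation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_1$ for the maximum, Euclidean and sum norms. The norm $\|\cdot\|_{C^\alpha}$ is the supremum norm plus the Hölder seminorm. The function $\operatorname{clip}$ is the componentwise projection onto $[-1,1]$.

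As in [1], there are $N$ followers with states $x_i=(x_{i,1},x_{i,2})\in\mathbb R^{2n}$ and dynamics

$$\dot x_{i,1}=x_{i,2},\qquad \dot x_{i,2}=f_i(x_i,t)+g_i(x_i,t)u_i, \tag{1}$$

where $f_i$ and $g_i$ are unknown. The leader obeys $\dot x_{0,1}=x_{0,2}$, $\dot x_{0,2}=u_0(t)$. Agent $i$ has neighbors $\mathcal N_i$ in an undirected graph with Laplacian $\mathcal L$. We set $b_i=1$ if it observes the leader and $b_i=0$ otherwise. Given feasible offsets $c_{ij}$, it measures

$$e_{i,1}=\sum_{j\in\mathcal N_i}(x_{i,1}-x_{j,1}+c_{ij})+b_i(x_{i,1}-x_{0,1}+c_{i0}). \tag{2}$$

It also carries a trained network $u_{i,nn}(x)$, which depends on locally available states and may be zero.

We stack the agents' variables into $x,u,f,u_{nn},e_1$, and we set $g=\operatorname{diag}\{g_i\}$. Let $x^*(t)$ be the state in perfect formation, and let $\delta$ be the position part of $x-x^*$. Then $e_1=H\delta$ with $H=(\mathcal L+\operatorname{diag}\{b_i\})\otimes I_n$.

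For an integer $r\ge1$, we call a function of $(x,t)$ *$r$-regular* if it is $C^{r-1}$ and its derivatives of orders $0,\dots,r-1$ are bounded and Lipschitz on $K\times[0,\infty)$ for every compact $K$.

**Assumption 1.** The graph is connected and some $b_i$ equals $1$. Thus $H$ is symmetric and positive definite.

**Assumption 2.** For each compact $K$ there is $\underline g>0$ with $g_i+g_i^\top\succeq2\underline gI$ on $K\times[0,\infty)$.

**Assumption 3.** The functions $f_i,g_i,u_{i,nn},u_0$ are $r$-regular, and the leader's state is bounded.

ReLU networks are $1$-regular, and networks with smooth activations are $r$-regular for every $r$. Unlike [1], we require regularity in $t$, and Theorem 2 shows that the threshold depends on it.

With $\bar u_0=\mathbf 1\otimes u_0$, the input that holds the formation is

$$u^*(t)=g(x^*,t)^{-1}\big(\bar u_0-f(x^*,t)\big). \tag{3}$$

We study controllers of the form

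$$\dot z_i=h(z_i,e_{i,1}),\qquad u_i=u_{i,nn}(x)+\phi(z_i),\qquad z_i\in\mathbb R^m. \tag{4}$$

Such a controller has *class $(\alpha,\beta)$*, for $\alpha,\beta\in(0,1]$, if $h$ is locally $\alpha$-Hölder and $\phi$ is locally $\beta$-Hölder on the whole space. The goal is $\delta(t)\to0$ with $x$, $u$ and all $z_i$ bounded.

**Remark 1.** Let $e_2=\dot e_1+K_1e_1$, with $K_1$ a constant gain. The condition on the network in [1] is

$$e_2^\top(f+gu_{nn}-\bar u_0)\le\kappa\|e_2\|^2\quad\text{for all small }(e_1,e_2). \tag{5}$$

Let $\Xi$ be the value of the bracket at $x^*(t)$. Taking $e_1=0$ and $e_2=\epsilon\Xi$, dividing by $\epsilon$ and letting $\epsilon\downarrow0$ gives $\Xi=0$. Hence (5) implies $u_{nn}(x^*(t))=u^*(t)$ for all $t$. We do not assume (5).

## III. Main Results

We first construct a generator for arbitrary signals. We then use it to turn a sampled policy into a controller of the form (4). Finally, we show that the exponents cannot be pushed past the critical line.

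### A. A Universal Internal Model

Let $\mathcal W_r$ be the set of scalar $w\in C^{r-1}[0,2]$ such that $w^{(r-1)}$ is $1$-Lipschitz and $w(0)=\dots=w^{(r-1)}(0)=0$.

**Proposition 1.** *Let $\alpha,\beta\in(0,1)$ and $\alpha+\beta/r<1$. There are $m_0$ and $C$ with the following property. For each integer $J\ge2$ there are maps $h_J,\phi_J$ on $\mathbb R\times\mathbb R^{m_0}$ and a causal rule that assigns to every $w\in\mathcal W_r$ a trajectory $Z(t)$, a memory $\pi(t)$ in a bounded subset of $\mathbb R^{4r}$, and a label $d(t)$ in a finite set, such that:*

*(i) $\|h_J\|_{C^\alpha}+\|\phi_J\|_{C^\beta}\le C$. Both maps vanish for $|Z|\ge C$, and $h_J$ vanishes for $t\notin(0,2)$.*

*(ii) $Z(0)=0$, $|Z|\le C$, $\dot Z=h_J(t,Z)$ and $|\phi_J(t,Z(t))-w(t)|\le C\,45^{-J}$. The input $w=0$ gives $Z=0$.*

*(iii) There is $C_J$ such that, if $w$ and $w'$ have the same label at time $t^*$, then for all $t\ge t^*$,*

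$$|(Z,\pi)(t)-(Z',\pi')(t)|\le C_J\big(|\pi(t^*)-\pi'(t^*)|+\|w-w'\|_{C^{r-1}[t^*,2]}\big). \tag{6}$$

The construction holds samples of $w$ at $J+1$ time scales. Keeping them all as real numbers would make the dimension grow with $J$, while rounding them would make the rule discontinuous in $w$. We instead write each sample as a digit and a fractional part. The fractional part is stored as a deliberate error in the next finer sample, and it is read back by comparison with still finer ones. Only the two finest scales then carry independent real numbers.

### B. Distributed Control Policy

Fix an integer gain $k\ge1$. Divide each interval $[j,j+1]$, $j=0,1,\dots$, into slots of length $k^{-2}2^{-j}$. Denote the slots by $I_\ell=[t_\ell,t_{\ell+1}]$ and their lengths by $T_\ell$. Let $\varphi\ge0$ be smooth, supported in $(0,1/3)$ and of integral one, and set $\varphi_\ell(t)=T_\ell^{-1}\varphi((t-t_\ell)/T_\ell)$.

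Define $w_i$, with zero initial data and $v_{i,0}=0$, by

$$
\begin{aligned}
w_i^{(r)}&=v_{i,\ell}\quad\text{on }I_\ell,\\
\hat s_{i,\ell}&=\int_{I_\ell}\Big[\big(1-\tfrac{d}{dt}\big)^{r+1}\varphi_\ell\Big]e_{i,1}\,dt,\\
v_{i,\ell+1}&=-\hat s_{i,\ell}\big/\max\{\|\hat s_{i,\ell}\|,T_\ell\}.
\end{aligned}\tag{7}
$$

This is a sampled unit-vector sliding-mode law, with derivatives estimated by the classical modulating-function method. It is time-varying and its gains diverge. The next result reproduces its output by a controller of class $(\alpha,\beta)$.

**Proposition 2.** *Let $\alpha,\beta\in(0,1]$ and $\alpha+\beta/r<1$. There are $m=m(n,r,\alpha,\beta)$, a point $z^0\in\mathbb R^m$ and, for each $k$, a pair $(h,\phi)$ of class $(\alpha,\beta)$ with the following property. Let $e_{i,1}$ be continuous on $[0,t_f)$, $t_f\le\infty$. Suppose that $|e_{i,1}|\le k$ and $|w_i^{(j)}|\le1$, $0\le j<r$, on this interval. Then $\dot z_i=h(z_i,e_{i,1})$, $z_i(0)=z^0$, has a unique solution on $[0,t_f)$. This solution is bounded, and*

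$$|\phi(z_i(t))-kw_i(t)|\le k\,(k^{-2}2^{-t})^{r+1}. \tag{8}$$

*On $I_\ell$, the signal $\phi(z_i(t))$ is determined by $v_{i,0},\dots,v_{i,\ell}$.*

**Remark 2.** One state of this controller is $\zeta=e^{-t}$. A diverging gain can also be written with such a state, as $-e_{i,1}/\zeta$, but that expression has no continuous extension to $\zeta=0$. Our maps are Hölder there as well.

Every agent uses the same pair $(h,\phi)$, which depends only on $n,r,\alpha,\beta$ and $k$.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\alpha,\beta\in(0,1]$ satisfy $\alpha+\beta/r<1$. For every $R>0$ there is $k^*$ such that the following holds for $k\ge k^*$, $\|x(0)\|\le R$ and $z_i(0)=z^0$. The system (1), under the controller (4) given by Proposition 2, has a unique solution on $[0,\infty)$. All closed-loop signals are bounded, and for some constant $C$,*

$$\|\delta(t)\|+\|\dot\delta(t)\|+\|u(t)-u^*(t)\|\le C\,2^{-t}.$$

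**Remark 3.** The value $k^*$ depends on the plant, and no single controller (4) can serve all plants. Take $N=n=1$, $g=1$, $u_{nn}=0$, with both agents initially at rest and $u_0=0$. While $(z_1,e_{1,1})$ stays within distance $1$ of its initial value, $|h|$ and $|u|$ are at most some $\bar h$. For $f=K(1+x_{1,2}^4)$, the velocity then escapes to infinity within a time and a distance of order $1/(K-\bar h)$. For large $K$, this happens before $(z_1,e_{1,1})$ can move by $1$.

### C. Optimality of the Exponents

The converse holds even for centralized controllers with access to the full state.

**Theorem 2.** *Let the leader be at rest, $g_i=I$ for all $i$, and $f_i=0$ for $i\ge2$. For every $r\ge1$ and $\varepsilon>0$ there is a smooth $f_1(t)$, with derivatives of orders $0,\dots,r$ bounded by $\varepsilon$, that has the following property. If $\dot z=h(z,x)$, $u=\phi(z,x)$ is any finite-dimensional controller of class $(\alpha,\beta)$ with $\alpha+\beta/r>1$, then no bounded closed-loop solution satisfies $\delta(t)\to0$.*

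The two theorems give the following picture for the class of $r$-regular problems.

| Controller | Achievable | Not achievable |
|---|---|---|
| Common exponent $\alpha=\beta$ | $\alpha<r/(r+1)$ | $\alpha>r/(r+1)$ |
| Lipschitz output map | $\alpha<1-1/r$ | $\alpha>1-1/r$ |
| Lipschitz vector field | never | every $\beta>0$ |

## IV. Illustrative Examples

We report no simulations, since the construction relies on exact arithmetic.

The first example is the team of aerial vehicles in [1]. Its drift consists of gravity, sinusoids and terms quadratic in the velocity. Its input gain is $(\|x_i\|+0.5\sin(0.1t)+1)/m_i$, and its networks use ReLU activations. If the leader is bounded and has a bounded Lipschitz acceleration, Assumptions 1–3 hold with $r=1$. Theorem 1 gives a controller of class $(\alpha,\alpha)$ for every $\alpha<1/2$, however poorly the networks were trained.

The second example takes $N=n=1$, $f=u_{nn}=0$ and $g=1$, and regards the follower as part of the algorithm. The result is a time-invariant Hölder system, driven by the signal $x_{0,1}$, whose outputs $x_{1,2}$ and $u_1$ converge to $\dot x_{0,1}$ and $\ddot x_{0,1}$ when $k$ is large enough. It is an asymptotically exact differentiator with bounded state and no discontinuity.

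## V. Conclusion and Future Work

For $r$-regular unknown dynamics, semi-global asymptotic formation with bounded signals is possible below the line $\alpha+\beta/r=1$ and impossible above it. We have not settled the line itself. It also remains open whether the same exponents are compatible with Lyapunov stability or with robustness to measurement noise.

## Appendix

We use McShane's theorem [17] componentwise: a bounded Hölder function on a subset of a Euclidean space extends to the whole space with the same bound, exponent and constant.

### A. A Projection Lemma

The following is a version of the argument in [14].

**Lemma 1.** *Let $\vartheta\in(0,1)$ and $m>2D/(1-\vartheta)$. Suppose that, for every $\epsilon\in(0,1]$, the set $X\subset[-A,A]^K$ is covered by at most $A\epsilon^{-D}$ sets of $\|\cdot\|_1$-diameter at most $\epsilon$. Then there is a linear $L:\mathbb R^K\to\mathbb R^m$ with $|Lx|\le\|x\|_1$ for all $x$ and*

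$$|x-x'|\le C|Lx-Lx'|^\vartheta\qquad(x,x'\in X),$$

*where $C$ depends only on $A,D,\vartheta,m$.*

*Proof.* Draw the entries of $L$ independently and uniformly from $[-1,1]$. Conditioning on all columns except one that multiplies a largest entry of $x$ gives $\Pr(|Lx|\le\epsilon)\le(\epsilon/|x|)^m$.

For each $\epsilon=2^{-j}$, $j\ge0$, choose an $\epsilon$-net of $X$ in $\|\cdot\|_1$ with at most $A\epsilon^{-D}$ points. The probability that some pair in it has $|x-x'|\ge R\epsilon^\vartheta$ and $|Lx-Lx'|\le3\epsilon$ is at most $A^2(3/R)^m\epsilon^{m(1-\vartheta)-2D}$. For large $R$ these probabilities sum to less than one, so some $L$ avoids all these events. For that $L$, passing to the net shows that $|Lx-Lx'|\le2^{-j}$ implies $|x-x'|\le(R+2)2^{-j\vartheta}$ on $X$. Since $X$ is bounded, the claim follows. ∎

### B. Proof of Proposition 1

**Step 1: Notation.** Choose $\gamma>r$ with $\alpha<1-1/\gamma$ and $\beta<r/\gamma$. Choose an even integer $p>\gamma$, and put $q=p^2-1$ and $\theta=1-1/p$. Then $q$ is odd, $\theta\gamma>\gamma-1$, and $\theta(p+q+1)=q$.

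A constant $Q=Q(r,q)$ is fixed in Step 3, and $\lambda>0$ is then taken sufficiently small. Constants $C,c>0$ do not depend on $J,j,w,t$. Before Step 6 they do not depend on $\lambda$ either.

Let $M=45$ and $\tau_j=M^{-j}$. For $\nu\in\{0,1\}$ let $\Gamma_j^\nu=\tau_j(\mathbb Z+\nu/2)$, and let $\Gamma_j=\Gamma_j^0\cup\Gamma_j^1$. Since $M$ is odd, $\Gamma_j^\nu\subset\Gamma_{j+1}^\nu$. A *$(j,\nu)$-interval* is $[t_0,t_0+\tau_j)$ with $t_0\in\Gamma_j^\nu$. We write $t_j^\nu$ for the start of the one that contains $t$. Set

$$\omega_j^0=|\sin(\pi t/\tau_j)|,\quad \omega_j^1=|\cos(\pi t/\tau_j)|,\quad S_j=2\omega_j^0\omega_j^1,\quad \sigma_j^\nu=\frac Q{\tau_j}\int_{t_j^\nu}^tS_j^q .$$

Then $S_{j+1}\le MS_j$ and $cS_j^{q+1}\le\sigma_j^\nu\le Q$. Let $\psi_j(t)$ be the multiple of $\int_0^{t/\tau_j}\sin^q(2\pi s)\,ds$ that equals $1$ on $\Gamma_j^1$. It takes values in $[0,1]$, and

$$\psi_j\le C(\omega_j^0)^p,\qquad1-\psi_j\le C(\omega_j^1)^p,\qquad|\dot\psi_j|\le CS_j^q/\tau_j .$$

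For a polynomial $P$ of degree less than $r$, define

$$[P]_{j,t}=\big(\tau_j^{i-r}P^{(i)}(t)\big)_{i=0}^{r-1},\qquad\langle P\rangle_j^\nu=[P]_{j,t_j^\nu}.$$

Extend $w$ by zero to $t<0$, and let $W(t)$ be its Taylor polynomial of degree $r-1$ at $t$. For $|t-t'|\le\tau_j$, Taylor's formula and the definitions give

$$
\begin{gathered}
|[P]_{j,t}|\le3|[P]_{j,t'}|,\qquad |[W(t)-W(t')]_{j,t'}|\le1,\\
M|[P]_{j,t}|\le|[P]_{j+1,t}|\le M^r|[P]_{j,t}| .
\end{gathered}\tag{9}
$$

Define the triangle wave $\operatorname{tri}(a)=(-1)^d(a-2d)$ on the *cell* $[2d-1,2d+1]$, $d\in\mathbb Z$. For $0\le\sigma\le Q$ define

$$\chi(\sigma,\rho)=(p+1)\int_0^1s^p\operatorname{clip}\big((1+\sigma+s\sigma)\rho\big)\,ds .$$

This function is odd and $(1+2Q)$-Lipschitz in $\rho$. It equals $\operatorname{clip}\rho$ at $\sigma=0$, and it equals $1$ for $\rho\ge1/(1+\sigma)$. For $\sigma>0$ its gradient is locally Lipschitz, and

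$$|\nabla\chi|\le C,\qquad|\nabla^2\chi|\le C/\sigma\ \text{ a.e.},\qquad|\nabla\chi|\le C\big((1-|\chi|)/\sigma\big)^\theta. \tag{10}$$

To see this, let $s^*$ be the projection of $(1/|\rho|-1-\sigma)/\sigma$ onto $[0,1]$. The integrand is unsaturated for $s<s^*$, so

$$\nabla\chi=(p+1)\int_0^{s^*}s^p\big((1+s)\rho,\ 1+\sigma+s\sigma\big)\,ds .$$

Also $|\nabla s^*|\le C/\sigma$, which gives the first two bounds. For $s<s^*$ we have $1-(1+\sigma+s\sigma)|\rho|\ge(s^*-s)\sigma/(1+2Q)$. Hence $1-|\chi|\ge c\sigma(s^*)^{p+2}$. Since $|\nabla\chi|\le C(s^*)^{p+1}$ and $\theta(p+2)\le p+1$, the third bound follows.

**Step 2: The registers.** We define polynomial-valued registers $a_j^\nu(t)$, $0\le j\le J$, which vanish for $t\le0$. Put

$$\bar a_j=\psi_ja_j^0+(1-\psi_j)a_j^1,\qquad A_j^\nu=\langle a_j^\nu\rangle_j^\nu,\qquad\rho_j^\nu=\tfrac1{12}\langle a_j^\nu-\bar a_{j+1}\rangle_j^\nu,$$

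with $\bar a_{J+1}=\bar a_J$ and $A_{-1}^\nu=0$. Omitting $\nu$ means stacking both values, and scalar functions act componentwise.

At a time $t_0\in\Gamma_J^\nu$, set $a_J^\nu(t_0)=W(t_0)$. For those $j<J$ with $t_0\in\Gamma_j^\nu$, in increasing order, set

$$A_j^\nu(t_0)=\big[a_{j+1}^{1-\nu}(t_0^-)\big]_{j,t_0}+12\operatorname{tri}\big(A_{j-1}^\nu(t_0)/\lambda\big). \tag{11}$$

All other registers keep their left limits at $t_0$.

Between points of $\Gamma_J$, the registers of levels $J$ and $J-1$ are constant. The others are given, in decreasing order of $j$, by

$$A_j^\nu(t)=\lambda\Big(2d+(-1)^d\chi\big(\sigma_{j+1}^\nu(t),\rho_{j+1}^\nu(t)\big)\Big). \tag{12}$$

Here the *digit* $d=d_j^\nu\in\mathbb Z^r$ is fixed on each $(j+1,\nu)$-interval by the condition $A_j^\nu(t_{j+1}^\nu)/\lambda-2d\in[-1,1)^r$.

These rules are causal and consistent. Indeed, a register that is reset has weight zero in $\bar a_j$ at that time, so resets do not change any $\bar a_j$. By (11), at the start of a $(j+1,\nu)$-interval with $j\le J-2$ we have $\rho_{j+1}^\nu=\operatorname{tri}(A_j^\nu/\lambda)$, so (12) returns the current value of $A_j^\nu$. Downward induction on $j$ now shows that $a_j^\nu$ is continuous on each $(j,\nu)$-interval and that $\bar a_j$ is continuous.

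**Step 3: Bounds along one trajectory.** Take $2\lambda M\le1$. On each $(j+1,\nu)$-interval, (12) keeps $A_j^\nu/\lambda$ in one cell. Hence $A_j^\nu$ changes by at most $1$ on a $(j,\nu)$-interval.

We claim that

$$|[a_j^\nu(t)-W(t)]_{j,t}|\le45. \tag{13}$$

For $j=J$ the left side is at most $1$ by (9). If (13) holds at level $j+1$, then (9) and (11) give $|\langle a_j^\nu(t)-W(t)\rangle_j^\nu|\le1+12+1+1$. The four terms are the error of level $j+1$, the triangle wave, the change of $A_j^\nu$ and the change of $W$. Multiplying by $3$ proves the claim.

In the same way, for $j<J$,

$$|\rho_j^\nu(t)-\rho_j^\nu(t_j^\nu)|\le\tfrac1{12}(1+1+1+3)=\tfrac12. \tag{14}$$

The terms are the changes of $A_j^\nu$ and $W$ and the errors of $\bar a_{j+1}$ at $t_j^\nu$ and at $t$. Thus $|\rho_j|\le3/2$, and this bound also holds for $j=J$.

Let $j'=\min\{j+1,J\}$. The difference $a_{j'}^0-a_{j'}^1$ is linear in $\rho_{j'}$, so differentiation gives

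$$\dot\rho_j=L_1\dot A_j+L_2\dot A_{j'}+\dot\psi_{j'}L_3\rho_{j'}, \tag{15}$$

$$\dot A_j^\nu=\lambda(-1)^d\big(\chi_\sigma\dot\sigma_{j+1}^\nu+\chi_\rho\dot\rho_{j+1}^\nu\big)\qquad(j\le J-2). \tag{16}$$

The matrices $L_1,L_2,L_3$ do not depend on $w$. They are bounded in terms of $r$, and their time derivatives are $O(1/\tau_j)$ off $\Gamma_{j'}$.

We next prove, by downward induction, that

$$|\dot A_j|\le S_j^q/\tau_j,\qquad|\dot\rho_j|\le\tfrac12QS_j^q/\tau_j. \tag{17}$$

The first bound is trivial for $j\ge J-1$. If it holds at levels $j$ and $j'$, then (15) gives $|\dot\rho_j|\le C_0S_j^q/\tau_j$ with $C_0=C_0(r,q)$. We fix $Q=2C_0$. Then (16) gives $|\dot A_{j-1}|\le C\lambda S_j^q/\tau_j$, which closes the induction for small $\lambda$.

This argument also shows that $\dot A_j$ and all terms of (15) tend to zero at the points of $\Gamma_{j'}$. Hence, again by downward induction, $\dot A_j$ and $\dot\rho_j$ extend continuously to all times. Differentiating once more and using (10), we get almost everywhere

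$$|\ddot A_{j-1}|\le C\lambda\Big(\max_\nu\frac{S_j^{2q}}{\sigma_j^\nu\tau_j^2}+\frac1{\tau_j^2}+|\ddot\rho_j|\Big),\qquad|\ddot\rho_j|\le C\Big(\frac1{\tau_j^2}+|\ddot A_j|+|\ddot A_{j'}|\Big).$$

Since $\sigma_j^\nu\ge cS_j^{q+1}$, induction gives, for small $\lambda$,

$$\operatorname{Lip}(\dot A_j)\le\tau_j^{-2},\qquad\operatorname{Lip}(\dot\rho_j)\le C\tau_j^{-2}. \tag{18}$$

**Step 4: Finite memory.** Let $\Delta$ denote the difference between the quantities produced by two inputs at the same time. If a component of $A_j^\nu$ has the same digit for both inputs, then (12) gives, for that component and small $\lambda$,

$$|\Delta A_j^\nu|\le C\lambda|\Delta\rho_{j+1}|\le M^{-2\gamma}\max\{|\Delta A_{j+1}|,|\Delta A_{j+2}|\}. \tag{19}$$

To treat different digits, fix a component and a $(j+1,\nu)$-interval that starts at $t_0$. Write $\rho,\sigma$ for the arguments in (12). For either sign, $\eta=1\mp\rho(t_0)$ is the distance from $A_j^\nu(t_0)/\lambda$ to the corresponding end of its cell. By (14) and (17),

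$$\pm\rho(t)+\eta\ge1-\tfrac12\min\{1,\sigma\}\ge\frac1{1+\sigma}.$$

Thus $\chi(\sigma,\pm\rho+\eta)=1$, and so $1\mp\chi(\sigma,\rho)\le(1+2Q)\eta$. In words, the distance to either end of the cell grows by at most the factor $1+2Q$. If the two digits differ, we split the segment between the two values at the cell ends and obtain

$$|\Delta A_j^\nu(t)|\le(1+2Q)|\Delta A_j^\nu(t_0)|. \tag{20}$$

Let $\pi=(A_{J-1},A_J)$, and let the label be the list of current digits. By (13), $\pi$ is bounded and there are finitely many labels.

Suppose that the labels agree at $t^*$, and let $E$ be the bracket in (6). We proceed through the finitely many points of $\Gamma_J$ in $(t^*,2]$. At each of them, the reset is Lipschitz in $W$ and in the left limits. Between them, we apply (19) or (20) in decreasing order of $j$, noting that (20) is needed only when $t_0>t^*$. This gives $|\Delta A_j(t)|\le C_JE$ for all $j$ and all $t\ge t^*$. The trajectory $Z$ defined below is linear in the $A_j$, with bounded coefficients that do not depend on $w$. So (iii) follows.

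**Step 5: Hölder estimates.** Let $y(t)$ be the value of the polynomial $\bar a_J(t)$ at the point $t$. By (13), $|y-w|\le45\tau_J^r$. By (13) and (17), $y$ is Lipschitz uniformly in $J$. Define

$$B(t)=\Big([\bar a_0]_{0,0},\ \big(\tau_j^\gamma(\omega_j^\nu)^p\rho_j^\nu\big)_{j\le J,\ \nu}\Big).$$

The factor $(\omega_j^\nu)^p$ removes the jumps of $\rho_j^\nu$, so $B$ is $C^1$. Also $B(0)=0$ and $\dot B(0)=\dot B(2)=0$. By Step 3, $\|B\|_1+\|\dot B\|_1\le C$ and

$$\|\dot B(t)-\dot B(t')\|_1\le C\sum_j\tau_j^{\gamma-1}\min\{1,|t-t'|/\tau_j\}\le C|t-t'|^{1-1/\gamma}. \tag{21}$$

Now compare two inputs at one time $t$. Put $\epsilon=|\Delta B|$ and $\epsilon_j=\epsilon/\tau_j^\gamma$, so that $(\omega_j^\nu)^p|\Delta\rho_j^\nu|\le\min\{3,\epsilon_j\}$. The identity

$$\bar a_j-\bar a_{j+1}=\psi_j(a_j^0-\bar a_{j+1})+(1-\psi_j)(a_j^1-\bar a_{j+1})$$

gives $|[\Delta(\bar a_j-\bar a_{j+1})]_{j,t}|\le C\min\{1,\epsilon_j\}$. Summing over all levels and using $\gamma>r$, we obtain

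$$|\Delta y|\le C\epsilon+C\sum_j\tau_j^r\min\{1,\epsilon_j\}\le C\epsilon^{r/\gamma}. \tag{22}$$

Summing only up to level $j$ gives $|[\Delta\bar a_{j+1}]_{j,t}|\le C\sum_{i\le j}(\tau_i/\tau_j)^r\epsilon_i\le C\epsilon_j$. Therefore $(\omega_j^\nu)^p|\Delta A_j^\nu|\le C\epsilon_j$. With $S=S_{j+1}$, it follows that

$$S^p\big(|\Delta A_j|+|\Delta\rho_{j+1}|\big)\le C\epsilon_j\qquad(j<J). \tag{23}$$

We claim that

$$\tau_j|\Delta\dot A_j|\le\epsilon_j^\theta,\qquad\tau_j|\Delta\dot\rho_j|\le C\epsilon_j^\theta. \tag{24}$$

The first bound is trivial for $j\ge J-1$. By (15), the first bound at levels $j$ and $j'$ implies the second at level $j$. It remains to deduce the first bound at a level $j\le J-2$ from the second at level $j+1$. If $S=0$, both derivatives vanish. Otherwise, fix a component and write $\sigma=\sigma_{j+1}^\nu$.

- If the digits agree, then (10), (16) and (17) give
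$$\tau_j|\Delta\dot A_j^\nu|\le C\lambda\big(S^q(|\Delta\rho_{j+1}|/\sigma)^\theta+\epsilon_j^\theta\big).$$
- If the digits differ, the two values lie in different cells, so $\lambda(1-|\chi|)\le|\Delta A_j|$ for both inputs. By the last bound in (10), each of them satisfies
$$\tau_j|\dot A_j^\nu|\le C\lambda S^q\big(|\Delta A_j|/(\lambda\sigma)\big)^\theta.$$

Insert (23) and $\sigma\ge cS^{q+1}$. The powers of $S$ cancel because $\theta(p+q+1)=q$. Both cases give $C\lambda^{1-\theta}\epsilon_j^\theta$, which proves (24) for small $\lambda$.

We also have $(\omega_j^\nu)^{p-1}|\Delta\rho_j^\nu|\le C\epsilon_j^\theta$, since $\theta p=p-1$. The derivative of the first block of $B$ has the form (15) with both levels equal to $0$. Combining these facts with (17), (24) and $\theta\gamma>\gamma-1$ gives

$$\|\Delta\dot B\|_1\le C\sum_j\tau_j^{\gamma-1}\min\{1,\epsilon_j\}^\theta\le C\epsilon^{1-1/\gamma}. \tag{25}$$

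**Step 6: Reduction to a fixed dimension.** Fix $\lambda$. Given $t$ and an integer $i\ge1$, let $K=\min\{i,J\}$. Classify the inputs by their digits of levels at most $K-2$, and by the values of $\tau_{K-1}^\gamma A_{K-1}$ and $\tau_K^\gamma A_K$ to within $\tau_i^\gamma$.

These $4r$ values are bounded. By (9) and (13), $A_0$ is bounded, and the digits of one level determine the next $A_j$ up to a bounded error. Each level therefore contributes a bounded number of choices, and there are at most $C^i$ classes.

Within a class, (19) gives $\tau_j^\gamma|\Delta A_j|\le\tau_i^\gamma$ for all $j\le K$. The blocks of $B$ of level at least $i$ have total size $O(\tau_i^\gamma)$. Hence the values of $B(t)$ in one class have $\|\cdot\|_1$-diameter at most $Ci\tau_i^\gamma\le C\tau_i$. Since $\|\dot B\|_1\le C$, the set of all values of $B$, over all inputs and times, satisfies the hypothesis of Lemma 1 with constants independent of $J$.

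Choose $\vartheta<1$ with $\vartheta(1-1/\gamma)\ge\alpha$ and $\vartheta r/\gamma\ge\beta$. Let $L$ be given by Lemma 1, and set $Z=LB$. By (22) and (25), at each fixed time $y$ and $\dot Z$ are functions of $Z$, with Hölder exponents $\beta$ and $\alpha$. By (21) and the Lipschitz continuity of $Z$ and $y$, they have the same exponents as functions of $(t,Z)$. All constants are uniform in $J$.

By (21), we also have $|\dot Z|\le C\min\{t,2-t\}^\alpha$, so we may prescribe the value zero for $h_J$ when $t\notin(0,2)$. McShane's theorem and a cutoff for large $|Z|$ now produce $h_J$ and $\phi_J$ satisfying (i) and (ii). ∎

### C. Proof of Proposition 2

We drop the agent index and first assume $\beta<1$. Each component of $w$ gets its own copy of the construction, so we treat $w$ as a scalar.

**Step 1: The clock.** The controller contains a harmonic oscillator of period $3$ and a state with $\dot\zeta=-\zeta$, $\zeta(0)=1$. A Hölder term that is $3$-periodic in $t$ is a Hölder function of the oscillator state and its other arguments.

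A Hölder term supported in a compact time interval becomes a function of $\zeta\in\mathbb R$ by the substitution $t=-\ln\zeta$ and extension by zero. This multiplies its Hölder norm by at most a factor that depends on the interval. Countably many such terms therefore have a Hölder sum, provided that we can make each norm as small as we wish. We call such terms *negligible*. It suffices to build a time-varying controller from periodic and negligible terms.

**Step 2: Runs.** Let $\Lambda$ be smooth and supported in $[1/4,7/4]$, with $\sum_{j\in\mathbb Z}\Lambda(t-j)=1$. Extend $w$ by zero to $t<0$. *Run $j$*, for $j\ge-1$, occupies the interval $[j,j+2]$ and has the input $c_0\Lambda(\cdot)w(j+\cdot)$. For a small fixed $c_0>0$, this input belongs to $\mathcal W_r$ whenever the jet $(w,\dots,w^{(r-1)})$ lies in the unit cube at time $j$, whatever the later values $v_\ell\in[-1,1]$ are.

Apply Proposition 1 with slightly larger exponents $\alpha'>\alpha$ and $\beta'>\beta$. Multiply $\phi_J$ by a fixed cutoff in $t$, with values in $[0,1]$, that is supported in $(0,2)$ and equals $1$ on $[1/4,7/4]$. This preserves the error bound for our inputs.

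By the Arzelà–Ascoli theorem and interpolation, a subsequence of $(h_J,\phi_J)$ converges in $C^\alpha\times C^\beta$ to some $(h_\infty,\phi_\infty)$. Choose the depth $J_j$ of run $j$ so far along this subsequence that $h_{J_j}-h_\infty$ and $\phi_{J_j}-\phi_\infty$ are negligible, and that

$$\frac k{c_0}\sum_j\phi_{J_j}\big(t-j,Z^j(t)\big) \tag{26}$$

approximates $kw$ as in (8). Here $Z^j$ is the trajectory of run $j$, written in absolute time. It remains to make $Z^j$ the unique solution of a differential equation driven by the measured error.

**Step 3: A recursion of fixed dimension.** Consider the histories $(v_0,\dots,v_\ell)$ whose jets lie in the unit cube at all integer times up to $t_\ell$. Two runs are active on $I_\ell$. The *state* of a history consists of $v_\ell$ and of the map that sends each continuation $(v_{\ell+1},\dots)$ to the future jet of $w$ and the future $(Z,\pi)$ of these two runs, from $t_\ell$ until they end. Let $X_\ell$ be the set of states, with the supremum metric.

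The next state is a Lipschitz function of the present state and of $v_{\ell+1}$. For a continuing run, the dependence on the state is a restriction of maps. The dependence on $v_{\ell+1}$, and that of a newly started run on the jet, are Lipschitz by (6) applied at the start of the run. For $t\in I_\ell$, the value $Z^j(t)$ is a Lipschitz function of $t$ and the state.

Let $\Pi:X_\ell\to\mathbb R^{9r+1}$ collect $v_\ell$, the jet at $t_\ell$ and the two memories at $t_\ell$. This map is bounded and Lipschitz. The labels at $t_\ell$ cover $X_\ell$ by finitely many sets $Y_a$. On each of them, (6) gives $\operatorname{dist}(\xi,\xi')\le C_\ell|\Pi\xi-\Pi\xi'|$.

It follows that $\xi\mapsto\big(\Pi\xi,(\operatorname{dist}(\xi,Y_a))_a\big)$ is bi-Lipschitz. Indeed, for $\xi\in Y_a$, comparing $\xi'$ with an almost nearest point of $Y_a$ gives

$$\operatorname{dist}(\xi,\xi')\le C_\ell'\big(|\Pi\xi-\Pi\xi'|+\operatorname{dist}(\xi',Y_a)\big).$$

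The image satisfies the hypothesis of Lemma 1 with $D=9r+1$. Fix $\vartheta<1$ with $\vartheta\alpha'>\alpha$. We obtain codes $p_\ell\in\mathbb R^{m_1}$ for the states, with $m_1$ independent of $\ell$ and $k$, and bounded $\vartheta$-Hölder maps, extended to the whole space, such that

$$p_{\ell+1}=F_\ell(p_\ell,v_{\ell+1}),\qquad Z^j(t)=G_\ell^j(t,p_\ell)\quad(t\in I_\ell). \tag{27}$$

The set $X_0$ is a single point, so we may take $p_0=0$.

**Step 4: Executing the recursion.** We use two operations, each multiplied by a smooth nonnegative pulse in time of integral one.

- To *write* the value $\epsilon F$ into a register that holds zero, use the field $\epsilon F$ while the arguments of $F$ are frozen. Its $C^\alpha$ norm is $O(\epsilon)$.
- To *erase* a register $P$ with $|P|\le C\epsilon$, use the field $-K\epsilon\operatorname{sgn}(P)\min\{1,|P/\epsilon|\}^\alpha$ componentwise, with $K=C+1/(1-\alpha)$. This field is monotone, so its forward solutions are unique, and they reach zero by the end of the pulse. Its $C^\alpha$ norm is $O(\epsilon^{1-\alpha})$.

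Take two registers that exchange roles after each slot, and one accumulator. At time $t_\ell$ the current register $P$ holds $\epsilon_\ell p_\ell$ and the accumulator holds zero. The register $P$ is frozen throughout $I_\ell$.

In the first third of $I_\ell$, erase the other register $P'$ and integrate $\epsilon_\ell'\hat s_\ell$ into the accumulator, using (7) with the error clipped at $\pm k$. In the second third, write $\epsilon_{\ell+1}p_{\ell+1}$ into $P'$, using (7) and (27). In the last third, erase the accumulator.

Choose the scales in the order $\epsilon_0,\epsilon_0',\epsilon_1,\epsilon_1',\dots$. The norm of each term tends to zero with the last scale that it contains. Hence all these terms are negligible, and all contents can be kept below $1$. The solution is unique.

**Step 5: Steering the internal model.** On a slot $I_\ell$ of run $j$, set

$$G^j=G_\ell^j(t,P/\epsilon_\ell)+\varsigma_\ell(t)\big[G_{\ell+1}^j(t_{\ell+1},P'/\epsilon_{\ell+1})-G_\ell^j(t_{\ell+1},P/\epsilon_\ell)\big].$$

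Here $\varsigma_\ell$ rises smoothly from $0$ to $1$ in the last third of the slot, and the bracket is omitted on the last slot of the run. Extend $G^j$ constantly in $t$ outside these slots. Then $G^j$ is a $\vartheta$-Hölder function of time and the registers, and it equals $Z^j(t)$ along the solution of Step 4.

Take three modules with states in $\mathbb R^{m_0}$, initially zero. During run $j$, the module numbered $j\bmod3$ obeys

$$\dot Z=h_{J_j}(t-j,Z)+\varepsilon_j\operatorname{clip}\frac{h_{J_j}(t-j,G^j)-h_{J_j}(t-j,Z)}{\varepsilon_j}. \tag{28}$$

On $[j+2,j+3]$ it is erased by a field that does not depend on $j$.

The first term of (28) is the periodic term $h_\infty$ plus a negligible one. The second is at most $\varepsilon_j$ in size, and its $\vartheta\alpha'$-Hölder seminorm is bounded independently of $\varepsilon_j$. By interpolation, its $C^\alpha$ norm tends to zero with $\varepsilon_j$, so it is negligible too.

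In a neighborhood of $Z=Z^j(t)$ the clip is inactive. There the right side of (28) equals $\dot Z^j(t)$, regardless of $Z$. The module starts each run at zero, and $Z^{-1}(0)=0$ by causality. Hence $Z^j$ is the unique solution. The output (26), evaluated on the module states, is again a periodic term plus negligible ones. This proves the proposition for $\beta<1$.

**Step 6: The case $\beta=1$.** Here $r\ge2$ and $\alpha+\alpha/(r-1)<1$. Put $\mu=1+(r+1)\ln2$. Repeat Steps 2–5 with $\dot w+\mu w$ in place of $w$ in the run inputs, using Proposition 1 with $r-1$ and the exponents $(\alpha,\alpha)$. This gives an $\alpha$-Hölder output $\tilde y$ that approximates $k(\dot w+\mu w)$ with the error in (8). Add the state $\dot y=-\mu y+\tilde y$, $y(0)=0$. By variation of constants, the linear output $y$ satisfies (8). ∎

### D. Proof of Theorem 1

The closed loop has a continuous right side, so it has a maximal solution. Take any such solution, and let $w$ and $v$ be generated from it by (7). Write $u=u_{nn}+U+\tilde U$ with $U=kw$.

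Define $\eta_0=\delta$, $\eta_1=\dot\delta$ and $\eta_2=f+g(u_{nn}+U)-\bar u_0$. For $2\le j\le r$, let $\eta_{j+1}$ be the expression obtained by differentiating $\eta_j$ along (1) with $\tilde U$ set to zero. Then

$$\eta_{j+2}=gU^{(j)}+\Omega_j(t,x,U,\dots,U^{(j-1)}),\qquad0\le j<r,$$

where $\Omega_j$ is $(r-j)$-regular and does not depend on $k$. The jet of $U$ vanishes at $t=0$, so the initial value of $\eta=(\eta_0,\dots,\eta_{r+1})$ is bounded in terms of $R$.

Fix $R_1>\|\eta(0)\|$, to be chosen below, and work on the maximal initial interval on which $\|\eta\|<R_1$. Constants may depend on $R_1$ but not on $k$. By Assumptions 2 and 3 and the triangular form above, $x,U,\dots,U^{(r-1)}$ are bounded by such a constant. For large $k$, Proposition 2 therefore applies, and $|\tilde U|\le kT_\ell^{r+1}$ on $I_\ell$. Consequently, almost everywhere,

$$\dot\eta_j=\eta_{j+1}+O(|\tilde U|)\quad(j\le r),\qquad\dot\eta_{r+1}=kgv+O(1). \tag{29}$$

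Let $s=H\sum_{j=0}^{r+1}\binom{r+1}{j}\eta_j$, so that $\dot s=kHgv+O(1)$. Integrate by parts in (7) and use (29). Only derivatives of $\varphi_\ell$ of order at most $r$ multiply the errors $O(|\tilde U|)$. Hence

$$\hat s_\ell=\int\varphi_\ell\,s\,dt+O(kT_\ell)=s(t)+O(kT_\ell)\qquad(t\in I_{\ell+1}).$$

Assumption 2 gives $\hat s_{i,\ell}^\top g_iv_{i,\ell+1}\le-\underline g(\|\hat s_{i,\ell}\|-T_\ell)$. Therefore $s_i^\top g_iv_i\le-\underline g\|s_i\|+Ck^{-1}2^{-t}$ for $t\ge t_1$. The function $V=(s^\top H^{-1}s)^{1/2}$ then satisfies

$$V\dot V\le-(k\underline g-C)\|s\|+C\,2^{-t}\qquad(t\ge t_1).$$

For large $k$, this gives $\dot V\le-ck$ whenever $V\ge2^{-t}$. On $I_0$ we have $v=0$, so $V$ changes by $O(k^{-2})$. By comparison, $V(t)\le(V(0)+1)2^{-t}$ for large $k$.

By (29), the vector $(\eta_0,\dots,\eta_r)$ obeys a linear system whose eigenvalues all equal $-1$. Its inputs are $H^{-1}s$ and terms $O(|\tilde U|)$, and the latter are below $2^{-t}$ for large $k$. Since $\ln2<1$, we obtain $\|\eta(t)\|\le R_02^{-t}$, where $R_0$ depends on $R$ and the problem data but not on $R_1$ or $k$.

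Choose $R_1=R_0+1$, and then choose $k^*$. The bound $R_1$ is never reached. So $x$ and all $z_i$ are bounded, and the solution exists for all time. Moreover,

$$u=g^{-1}(\eta_2+\bar u_0-f)+\tilde U .$$

Comparing this with (3) and using the Lipschitz continuity of $f$ and $g$ gives $u-u^*=O(2^{-t})$.

Finally, on $I_\ell$ the signals $\phi(z_i(t))$ are determined by the earlier slots, and (1) is locally Lipschitz in $x$. Thus $x$ is unique on $I_\ell$, and so are the $z_i$ by Proposition 2. Induction on $\ell$ gives uniqueness. ∎

### E. Proof of Theorem 2

Let $\mathcal K$ be the set of smooth functions on $\mathbb R$ that are supported in $[0,1]$ and whose derivatives of orders $0,\dots,r$ are bounded by $\varepsilon$. Choose a sequence $w_0,w_1,\dots$ in $\mathcal K$ that has every member of $\mathcal K$ as a uniform limit point. Let the first component of $f_1$ equal $-w_j(t-j)$ on $[j,j+1]$, and let its other components vanish.

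Suppose that a bounded solution has $\delta\to0$. Then $\dot x$ and $\dot z$ are bounded, so $\ddot\delta=f+u$ is bounded and uniformly continuous. By Barbalat's lemma, a convergent function with a uniformly continuous derivative has a derivative that tends to zero. Applying it twice gives $x\to x^*$ and $f+u\to0$, where $x^*$ is constant.

Given $w\in\mathcal K$, take $j\to\infty$ along a subsequence on which $w_j\to w$ and $z(j+\cdot)$ converges uniformly on $[0,1]$. The limit $z_w$ lies in a compact set that does not depend on $w$, and

$$\dot z_w=h(z_w,x^*),\qquad\phi_1(z_w,x^*)=w\quad\text{on }[0,1],$$

where $\phi_1$ is the first component of $\phi$.

By lowering $\alpha$ slightly if necessary, we may assume $\alpha<1$. Put $\gamma=1/(1-\alpha)$, so that $\beta\gamma>r$. The distance $D=\|z_w-z_{w'}\|$ satisfies $\dot D\le CD^\alpha$ almost everywhere, and hence $D(t)^{1-\alpha}\le D(0)^{1-\alpha}+Ct$. Therefore, for $0<\tau\le1$,

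$$D(0)\le\tau^\gamma\quad\Longrightarrow\quad\sup_{[0,\tau]}|w-w'|\le C\tau^{\beta\gamma}. \tag{30}$$

Choose $\kappa>1$ with $r\kappa<\beta\gamma$. Place $\lfloor\tau^{1-\kappa}\rfloor$ disjoint smooth bumps of width $\tau^\kappa$ and height $c\tau^{r\kappa}$ in $[0,\tau]$, with arbitrary signs. For a small fixed $c>0$, this gives $2^{\lfloor\tau^{1-\kappa}\rfloor}$ members of $\mathcal K$.

For small $\tau$, any two of them violate the right side of (30). Their initial states are therefore more than $\tau^\gamma$ apart. A compact subset of $\mathbb R^m$, where $m$ is the dimension of the controller, contains only $O(\tau^{-\gamma m})$ such points. Letting $\tau\to0$ gives a contradiction. ∎
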